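# Convergence of branch and bound for the sum of generalized polynomial fractional functions: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract** Shen and Yuan (2007) proposed a branch and bound algorithm for minimizing a weighted sum of ratios of positive generalized polynomials under generalized polynomial constraints. For a feasible problem, their convergence theorem makes three assertions: the algorithm stops for every tolerance $\epsilon>0$, its output is $\epsilon$-optimal, and an infinite run with $\epsilon=0$ accumulates only at global minimizers. This paper derives the last two assertions from one mean value estimate and a count of boxes. The first is false in exact arithmetic, as a one-variable example shows. Termination is restored by a feasibility tolerance. It can also be restored with an exactly feasible output by testing additional points, provided some minimizer is a limit of strictly feasible points.

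**Keywords** Global optimization · Sum of ratios · Generalized polynomial · Linear relaxation · Branch and bound · Finite termination

## 1 Introduction

The problem studied here is

$$
(\mathrm P)\quad\begin{cases}\min & h(x)=\displaystyle\sum_{j=1}^p a_j\frac{n_j(x)}{d_j(x)}\\ \text{s.t.} & g_l(x)\le 0,\quad l=1,\dots,M,\\ & x\in X,\end{cases}
$$

where $X\subset(0,\infty)^N$ is a compact box and the $a_j$ are nonzero reals. The functions $n_j,d_j,g_l$ are generalized polynomials, that is, finite sums of terms $b\,x_1^{\gamma_1}\cdots x_N^{\gamma_N}$ with real coefficients and exponents.

Shen and Yuan (2007) rewrite (P) in logarithmic variables and apply branch and bound with linear relaxations. Their main result, Theorem 2, asserts the following whenever a global minimizer exists.

- **(A)** For $\epsilon>0$, the algorithm stops after finitely many iterations.
- **(B)** The point and value that it then returns are globally $\epsilon$-optimal.
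- **(C)** For $\epsilon=0$, if the algorithm does not stop, every accumulation point of its iterates is a global minimizer.

Their proof of (C) follows the nested-sequence approach of Horst and Tuy (1996, Chap. IV). It computes two relaxation gaps in closed form, cites the exhaustiveness of bisection, and extracts a nested sequence of boxes and a subsequence of iterates. It then uses monotonicity of the lower bounds and passes to a limiting relaxation. Only the limit of the chosen nested sequence is treated. Their proof of (A) and (B) starts by assuming that the run is finite, so it does not address (A).

Termination is a known difficulty under nonconvex constraints. Kirst et al. (2015) give examples in which standard upper bounding techniques fail. They, and later Kirst and Füllner (2025), propose remedies. Zhou et al. (2026) prove termination of another method under an explicit assumption on its search for feasible points. Termination with a feasibility tolerance is classical (see Locatelli and Schoen 2013, Chap. 5).

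**The theorem cannot be proved as printed, because (A) is false.** This paper proves (B) and (C) in full, for the unchanged algorithm and with no additional hypothesis. It also refutes (A) and proves two corrected versions of it. The convergence proof needs no gap formulas, nested sequences, monotonicity of lower bounds, limiting relaxation or general branch and bound theorem. Its ingredients are not new: quadratic relaxation errors (see Kannan and Barton 2018), the usual lower bound invariant, and the folklore count of large boxes. What is contributed is the direct argument and the counterexample for this algorithm, whose closest predecessors known to me are the examples of Kirst et al. (2015).

Section 2 recalls the reformulation and bounds the relaxation error. Section 3 contains the algorithm, the convergence proof and the two corrections. Section 4 gives the counterexample, and Sect. 5 concludes.

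## 2 Equivalent problem and its linear relaxation

The constructions in this section are those of Shen and Yuan, as is the following standing assumption.

**Assumption 1** All $n_j$ and $d_j$ are positive on $X$.

### 2.1 Equivalent nonconvex program

Choose compact intervals $T_j,S_j\subset(0,\infty)$ containing $n_j(X)$ and $d_j(X)$, respectively. With $\sigma_j=\operatorname{sign}a_j$, consider

$$
(\mathrm{P1})\quad\begin{cases}\min & \sum_{j=1}^p a_jt_j/s_j\\ \text{s.t.} & \sigma_j(n_j(x)-t_j)\le0,\quad \sigma_j(s_j-d_j(x))\le 0,\quad j=1,\dots,p,\\ & g_l(x)\le0,\quad l=1,\dots,M,\\ & x\in X,\quad t_j\in T_j,\quad s_j\in S_j,\quad j=1,\dots,p.\end{cases}
$$

If $x$ is feasible for (P), its *lift* $(x,n(x),d(x))$ is feasible for (P1) and has value $h(x)$. Conversely, let $(x,t,s)$ be feasible for (P1). Then $x$ is feasible for (P), and $a_jt_j/s_j\ge a_jn_j(x)/d_j(x)$, with equality only if $t_j=n_j(x)$ and $s_j=d_j(x)$. So the optimal values agree, and the minimizers of (P1) are exactly the lifts of those of (P).

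Taking logarithms of all $D=N+2p$ variables turns (P1) into

$$
(\mathrm{P2})\quad \min\ \Phi_0(y)\quad\text{s.t.}\quad \Phi_m(y)\le0\ \ (m=1,\dots,2p+M),\quad y\in\Omega,
$$

where $\Omega\subset\mathbb R^D$ is a compact box and each $\Phi_m$ is a finite sum

$$
\Phi_m(y)=\sum_i c_{mi}\exp(\gamma_{mi}\cdot y).
$$

Below, "feasible" refers to (P2) unless another problem is named.

### 2.2 Linear relaxation programming

For a compact interval $I$, let $F_I$ be the chord of $\exp$ over $I$, and let $H_I$ be the tangent parallel to that chord. If $I$ is a point, take both to be the tangent there.

Given a box $R\subseteq\Omega$, form the affine function $L_m^R$ from $\Phi_m$ term by term. In the $i$th term put $I=\{\gamma_{mi}\cdot y:y\in R\}$, and replace $\exp$ by $H_I$ if $c_{mi}>0$ and by $F_I$ if $c_{mi}<0$. The relaxation is

$$
(\mathrm{LRP}(R))\quad \min\ L_0^R(y)\quad\text{s.t.}\quad L_m^R(y)\le0\ \ (m\ge1),\quad y\in R.
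$$

Write $LB(R)$ for its value, which is $+\infty$ if its constraints are inconsistent. Otherwise let $\hat y(R)$ be any optimal solution. Let $\delta(R)$ be the length of a longest edge of $R$, and set

$$
C=\max_{m\ge0}\ \sum_i|c_{mi}|\,\|\gamma_{mi}\|_1^2\,\max_{y\in\Omega}\exp(\gamma_{mi}\cdot y).
$$

**Lemma 1** *For every box $R\subseteq\Omega$, every $y\in R$ and every $m\ge0$,*

$$
0\le\Phi_m(y)-L_m^R(y)\le C\,\delta(R)^2.
$$

*Proof* Convexity gives $H_I\le\exp\le F_I$ on $I$, and hence the left inequality. Each of the two lines meets $\exp$ at a point of $I$ and has slope $e^\xi$ for some $\xi\in I$. Its difference from $\exp$ therefore has a zero in $I$, and has derivative of size $|e^Y-e^\xi|\le|I|e^{\max I}$ at each $Y\in I$. So the difference has size at most $|I|^2e^{\max I}$ on $I$. Now use $|I|\le\|\gamma_{mi}\|_1\delta(R)$ and sum over the terms. □

## 3 Branch and bound algorithm and its convergence

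The algorithm keeps a list $Q$ of boxes and an incumbent $y^*$ with value $V$. To *evaluate* a box $R$, it solves LRP($R$). If $\hat y(R)$ exists, is feasible, and satisfies $\Phi_0(\hat y(R))<V$, it sets $y^*=\hat y(R)$ and $V=\Phi_0(y^*)$.

**Branching rule:** Bisect a longest edge.

**Algorithm statement:**

*Step 0* Fix $\epsilon\ge0$. Put $V=+\infty$, $Q=\{\Omega\}$ and $k=1$. Evaluate $\Omega$.

*Step 1* Delete every $R\in Q$ with $LB(R)\ge V-\epsilon$. If $Q$ is empty, stop.

*Step 2* Remove from $Q$ a box $R_k$ with least lower bound, and bisect it.

*Step 3* Discard a half $R$ if $\sum_i\min_{y\in R}c_{mi}\exp(\gamma_{mi}\cdot y)>0$ for some $m\ge1$. Evaluate the remaining halves and add them to $Q$. Increase $k$ by one and return to Step 1.

This is Shen and Yuan's algorithm, with its comparisons between $LB$ and $V$ collected in Step 1. Arithmetic is exact, and ties may be broken in any way. A box discarded in Step 3 contains no feasible point. Put $\delta_k=\delta(R_k)$ and $\hat y^k=\hat y(R_k)$.

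**Lemma 2** *Let $\delta>0$, and let $r\ge0$ be an integer with $2^{-r}\delta(\Omega)\le\delta$. Then $\delta_k>\delta$ for fewer than $2^{Dr}$ indices $k$. In particular, $\delta_k\to0$ in every infinite run.*

*Proof* If $\delta_k>\delta$, then $R_k$ and all its ancestors are bisected along edges longer than $\delta$. Along one branch this can happen at most $r$ times per coordinate, so $R_k$ has depth less than $Dr$. A binary tree has fewer than $2^{Dr}$ such nodes, and no node is selected twice. □

**Theorem 1** *Suppose that* (P2) *has a global minimizer, with value $\Phi_0^*$, and let $\epsilon\ge0$.*

(i) *If the algorithm stops, then $y^*$ exists, is feasible, and satisfies*

$$
V-\epsilon\le\Phi_0^*\le V=\Phi_0(y^*).
$$

(ii) *If it does not stop, then for any choice of points $y^k\in R_k$, every accumulation point of $\{y^k\}$ is a global minimizer of* (P2). *Moreover, $LB(R_k)\to\Phi_0^*$.*

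*Proof* Fix a global minimizer $z$. A box containing $z$ has $LB\le\Phi_0^*$ by Lemma 1, and it is not discarded in Step 3. Hence each iteration leaves $z$ in a box of $Q$ until Step 1 deletes such a box. From then on $V-\epsilon\le\Phi_0^*$, because $V$ never increases. Thus, after every execution of Step 1,

$$
\min\Big\{V-\epsilon,\ \min_{R\in Q}LB(R)\Big\}\le\Phi_0^*. \tag{1}
$$

(i) If $Q$ is empty, (1) reads $V-\epsilon\le\Phi_0^*$. So $V$ is finite and is the value of a feasible point $y^*$, which gives $\Phi_0^*\le V$.

(ii) In any run, the selected box $R_k$ has survived Step 1 and has the least lower bound, so the left side of (1) equals $LB(R_k)$. Lemma 1 now gives

$$
\Phi_0(\hat y^k)-C\delta_k^2\le LB(R_k)\le\Phi_0^*,\qquad \Phi_m(\hat y^k)\le C\delta_k^2\quad(m\ge1). \tag{2}
$$

In an infinite run, $\delta_k\to0$ by Lemma 2. By (2) and continuity, every accumulation point of $\{\hat y^k\}$ is feasible and has value at most $\Phi_0^*$, so it is a global minimizer. The sequence $\{y^k\}$ has the same accumulation points, since $\|y^k-\hat y^k\|_\infty\le\delta_k$. Finally, compactness of $\Omega$ yields $\Phi_0(\hat y^k)\to\Phi_0^*$, and then (2) yields $LB(R_k)\to\Phi_0^*$. □

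This proves (B) and (C). Because $y^k\in R_k$ is arbitrary, part (ii) covers points taken along an infinite nested branch, which are the iterates in Shen and Yuan's proof. It also covers the linear programming solutions computed in either half of $R_k$.

Assertion (A) can be replaced by the following statements.

**Corollary 1** *Suppose that* (P2) *has a global minimizer, and let $\epsilon>0$.*

(a) *The unchanged algorithm stops if $V<\Phi_0^*+\epsilon$ at some stage.*

(b) *Suppose that some global minimizer of* (P) *is a limit of points of $X$ at which all $g_l$ are negative. Fix a sequence $\{x^k\}$ dense in $X$. In Step 3 of iteration $k$, also test the logarithm of the lift of $x^k$ as a candidate incumbent. Then the algorithm stops, and the whole conclusion of Theorem 1*(i) *holds.*

(c) *Alternatively, with no further hypothesis, fix $\eta>0$ and weaken the feasibility test for incumbents to $\Phi_m\le\eta$ for all $m\ge1$. Let $r\ge0$ be an integer with $4^{-r}C\delta(\Omega)^2\le\min\{\epsilon,\eta\}$. Then the algorithm stops after fewer than $2^{Dr}$ bisections, with*

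$$
y^*\in\Omega,\qquad \Phi_m(y^*)\le\eta\quad(m\ge1),\qquad V=\Phi_0(y^*)\le\Phi_0^*+\epsilon .
$$

*Proof* (a) Let $V_0<\Phi_0^*+\epsilon$ be a value taken by $V$. Every box selected afterwards has $LB(R_k)<V_0-\epsilon<\Phi_0^*$. An infinite run would contradict Theorem 1(ii).

(b) The proofs of Theorem 1 and of (a) do not depend on where feasible incumbents come from. The set of $x\in X$ with all $g_l(x)<0$ and $h(x)<\Phi_0^*+\epsilon$ is nonempty and open in $X$, so it contains some $x^k$. If the run reaches iteration $k$, then $V<\Phi_0^*+\epsilon$ afterwards, and (a) applies.

(c) Put $\delta=(\min\{\epsilon,\eta\}/C)^{1/2}$. Let $R$ be an evaluated box with $\delta(R)\le\delta$ and $LB(R)<\infty$. By Lemma 1, $\hat y(R)$ passes the weakened test, so after the evaluation $V\le\Phi_0(\hat y(R))\le LB(R)+\epsilon$. Step 1 therefore deletes $R$, as it does every box with $LB=+\infty$. Hence every selected box has $\delta_k>\delta$, and Lemma 2 bounds their number. The proof of (1) did not use feasibility of the incumbent, so $V-\epsilon\le\Phi_0^*$ at termination. □

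In (c) the output may be infeasible, and the inequality $\Phi_0^*\le V$ is not claimed.

## 4 An example of nontermination

**Example 1** With $c=10^{-3}$, consider

$$
(\mathrm P)\quad\begin{cases}\min & x/x^{-1}\\ \text{s.t.} & x^{-1}-x\le0,\\ & x\in X=[e^{-c},e^{2c}].\end{cases}
$$

Here $n_1(x)=x$ and $d_1(x)=x^{-1}$, and $T_1,S_1$ are taken to be their exact ranges. Assumption 1 holds. The unique minimizer is $x=1$, and every $x>1$ in $X$ satisfies the constraint strictly.

Use the coordinates $u=\ln x$, $v=\ln t_1$ and $w=-\ln s_1$. The sign change in $w$ affects neither the relaxation nor the bisection. Problem (P2) becomes

$$
\min\ e^{v+w}\quad\text{s.t.}\quad e^u-e^v\le0,\quad e^{-w}-e^{-u}\le0,\quad e^{-u}-e^u\le0
$$

on $\Omega=[-c,2c]^3$. A point of $\Omega$ is feasible exactly when $0\le u\le\min\{v,w\}$. Also $\Phi_0^*=1$ and $C\le8$.

**Theorem 2** *On Example 1, for every $\epsilon\ge0$ and every way of breaking ties, the unchanged algorithm never finds an incumbent and never stops.*

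*Proof* Let $R=I\times J\times K$ be any box generated. Since $\Omega$ is a cube and only longest edges are bisected, $I,J,K$ are dyadic subintervals of $[-c,2c]$ whose lengths differ by at most a factor of 2. This has two consequences.

(E1) *Every endpoint of $I$, $J$ or $K$ has absolute value at least $\delta(R)/6$.* Indeed, the endpoints of an edge of length $\ell=3c\,2^{-r}$ have the form $-c+j\ell=(3j-2^r)\ell/3$, and $3j-2^r$ is a nonzero integer.

(E2) *The point where $H_I$ touches $\exp$ is not an endpoint of $J$, and the point where $H_{-K}$ touches $\exp$ is not an endpoint of $-I$.* Indeed, an endpoint of one edge that is interior to another must be the midpoint of the latter. But the point of tangency for an interval $[a-b,a+b]$ is $a+\ln\big((\sinh b)/b\big)$, which lies strictly between $a$ and $a+b$.

First let $R=R_k$ be a selected box, and write $\hat y^k=(u,v,w)$. By (2), each of

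$$
e^{v+w}-1,\qquad e^u-e^v,\qquad e^{-w}-e^{-u},\qquad e^{-u}-e^u
$$

is at most $8\delta_k^2$. All exponents lie in $[-2c,4c]$, where $\exp$ has slope at least $1/2$. So each of $v+w$, $u-v$, $u-w$ and $-2u$ is at most $16\delta_k^2$. Since $\delta_k\le3c<1/240$,

$$
v=(v+w)+(u-w)-u\le40\delta_k^2<\delta_k/6,
$$

and likewise $w<\delta_k/6$. By (E1), $\min J<0$ and $\min K<0$. A bisection changes only one edge. Hence every evaluated box, including $\Omega$, has $\min J<0$ or $\min K<0$.

Now let $R$ be an evaluated box, and suppose that $\hat y(R)=(u,v,w)$ is feasible. The objective $H_{J+K}(v+w)$ of LRP($R$) is strictly increasing in $v$ and in $w$.

Suppose $\min J<0$. Then $v\ge0>\min J$. The only relaxed constraint involving $v$ is $H_I(u)\le F_J(v)$, and it must be active, since otherwise $v$ could be decreased. So equality holds throughout

$$
H_I(u)\le e^u\le e^v\le F_J(v).
$$

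By strict convexity, $u=v$ is both the point of tangency for $I$ and an endpoint of $J$. This contradicts (E2).

Suppose instead $\min K<0$. The same argument for $w$ gives equality throughout

$$
H_{-K}(-w)\le e^{-w}\le e^{-u}\le F_{-I}(-u).
$$

Then $-w=-u$ is both the point of tangency for $-K$ and an endpoint of $-I$, again contradicting (E2).

Thus no evaluation produces a feasible point. By Theorem 1(i), the algorithm cannot stop. □

## 5 Concluding remarks

The convergence of Shen and Yuan's algorithm comes down to the inequalities (2) and the fact that only finitely many selected boxes exceed any given size. For a feasible problem, the output of a finite run is $\epsilon$-optimal, and the iterates of an infinite run accumulate only at global minimizers.

Finite termination also requires an incumbent, and the linear programs need not ever supply one. Example 1 shows this for a problem equivalent to minimizing $x^2$ on an interval. For $\epsilon>0$, either modification in Corollary 1 makes the algorithm stop on that example.
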